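\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\dist}{\operatorname{dist}}

\title{Conformal Policy Selection with Unknown Weights and Unknown Outcome Regression: Exact Doubly Robust FDR Control at Near-Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal policy selection chooses the units on which a new decision policy is deployed, subject to a bound $q$ on the false discovery rate (FDR). \citet{cao} prove this bound in finite samples when the policy weights are known, and asymptotically when the outcome regression is known. We remove both the oracle knowledge and the asymptotics. Given $d$ features, a single procedure has $\FDR\le q$ for every calibration size $n$ and batch size $m$ if \emph{either} the weights \emph{or} the conditional distribution function of the score is linear in the features, with unknown coefficients. No bound on the weights and no condition on the design is needed. If both models are wrong, the excess FDR is controlled by the product of two approximation errors and contains no estimation error. This also gives exact control for logistic behavior policies with unknown coefficients and bounded log-odds. When the weights are bounded and an oracle selects a constant fraction of the batch, the fraction selected by the oracle but not by our procedure is of order $n^{-1/2}+d/n$, up to logarithms. We prove that no valid procedure has a better rate when $m=O(n)$.
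\end{abstract}

\noindent\textbf{Keywords:} FDR Control; Double Robustness; Policy Evaluation; Minimax Power

\section{Introduction}

A policy with a good average outcome can still perform badly for many individuals. One remedy is to deploy it only on selected units, and to limit the expected proportion of selected units whose outcome fails to exceed a threshold. This proportion is the false discovery rate (FDR). It must be controlled with data logged under an earlier policy, often a human one whose treatment probabilities were never recorded.

\citet{cao} address this problem with weighted conformalized selection \citep{jcw}. Their Theorem~1 gives finite-sample FDR control if the density ratio between the two policies is known exactly. Their Theorem~2 tolerates wrong but bounded weights if the regression function is known exactly and the noise is independent of covariates and treatment. That guarantee holds as the calibration size tends to infinity with the test batch fixed. Their Theorem~3, also asymptotic, requires consistent estimates of both functions. An analyst who has specified a correct \emph{model}, but does not know its parameters, obtains no finite-sample guarantee from these results.

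Substituting estimates does not close this gap. A typical doubly robust error bound is a product of two estimation errors. If one $d$-dimensional model is correct and the other is wrong, the product is of order $\sqrt{d/n}$ rather than zero. The error also matters most when few units are selected, because the FDR divides by their number.

\paragraph{Our contribution.}
We introduce \emph{gated policy selection}. It proposes a set using any preliminary estimate, and retains that set with a probability computed from the calibration data. Theorem~\ref{thm:fdr} shows that its FDR is at most $q$ in finite samples if either of two linear models is correct. With just two features, it gives a finite-sample guarantee under the hypotheses of either Theorem~1 or Theorem~2 of \citet{cao}. Theorem~\ref{thm:power} shows that the procedure keeps the discoveries of an oracle, apart from a loss of order $n^{-1/2}+d/n$ up to logarithms. This holds under either model, without margin, eigenvalue or leverage conditions. Theorem~\ref{thm:lower} gives the matching lower bound for $m=O(n)$. Some change of procedure is necessary: Section~\ref{sec:fail} shows that the original algorithm is not doubly robust in finite samples.

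\section{Related Work}

\subsection{Safe Policy Learning and Double Robustness}

High-confidence off-policy evaluation certifies the average value of a policy \citep{thomas}. \citet{je} control the probability of individual harm. Their guarantee is exact in randomized experiments and asymptotically doubly robust in observational studies.

Least-squares imputation is known to be consistent if either the outcome regression or the weight function is linear \citep{robins,kline}. Products of approximation errors are familiar from series estimation \citep{nr}, and errors of order $d/n$ appear in effect estimation with discrete covariates \citep{zeng}. Our construction starts from this property of least squares. Exact FDR control needs more than consistency: we use a statistic that is conservative in expectation at every sample size and is bounded above for every data set.

\subsection{Conformal Inference and Selection}

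Conformal selection \citep{jcs} applies the Benjamini--Hochberg (BH) procedure \citep{bh} to conformal $p$-values. Under covariate shift, BH alone can fail \citep{lim}. \citet{jcw} obtain control by pruning when the weights are known, and bound the inflation caused by estimated weights. \citet{bj} treat general risks and prove asymptotic double robustness.

The closest finite-sample result we know with unknown weights is that of \citet{choi}, for label shift with finitely many classes. It maximizes a $p$-value over a confidence region for the weights, and then accepts or rejects a whole proposed set. We share its proposal-and-gate structure. Our gate uses no confidence region, and it remains valid when the weight model is wrong and the outcome model is right.

Including the test point in a regression gives exact validity over a linear class of shifts. This idea is due to \citet{gcc} for quantiles and was extended to general losses by \citet{vdl}. The same device appears in the forecasters of \citet{vovk} and \citet{aw}. Our cap on fitted values resembles range-restricted survey calibration \citep{ds}, and our gate is a betting product in the sense of \citet{wsr}. The power analysis uses a reweighting lemma of \citet{cohen} and the telescoping identity behind recursive residuals \citep{bde}.

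\section{Preliminaries}

\subsection{Problem Setup}

We use the setting of \citet{cao}. Write $U=(X,T)$ for covariates and treatment, and $Z=(U,Y)$. The calibration tuples $Z_1,\dots,Z_n$, $n\ge3$, have law $P$, with treatments from an unknown behavior policy $\pi_0$. The test tuples $Z_{n+1},\dots,Z_{n+m}$ have law $Q$, with treatments from a known target policy $\pi$. Test outcomes are unobserved. The two laws share the distribution of $X$ and of $Y$ given $U$, and
\begin{equation}\label{eq:shift}
\frac{\mathrm dQ}{\mathrm dP}(u,y)=w(u)=\frac{\pi(t\mid x)}{\pi_0(t\mid x)}.
\end{equation}
Given thresholds $c_1,\dots,c_m$, we seek $\cS\subseteq\{1,\dots,m\}$ with
\[
\FDR:=\EE\left[\frac{\sum_{j\in\cS}\ind\{Y_{n+j}\le c_j\}}{\max\{1,|\cS|\}}\right]\le q .
\]
Let $V(u,y)$ be a score, and set $V_i=V(U_i,Y_i)$ and $\widehat V_{n+j}=V(U_{n+j},c_j)$. Throughout, $I$ denotes a lower half-line: $(-\infty,v]$, $(-\infty,v)$, $\emptyset$ or $\RR$. Define
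\[
G(I)=Q(V\in I),\qquad G(v)=G((-\infty,v]),\qquad \eta_I(u)=P(V\in I\mid U=u).
\]

\subsection{The Two Working Models}

The analyst chooses features $\phi_I(u)\in\RR^d$, which may depend measurably on $I$. Let $\cF_I=\{\theta^\top\phi_I:\theta\in\RR^d\}$. The score and features may be learned on independent data, on which we condition. The two models are:
\begin{itemize}[noitemsep]
\item[(W)] $w\in\cF_I$ for every $I$;
\item[(O)] $\eta_I\in\cF_I$ for every $I$.
\end{itemize}
In both, the coefficients are unknown and may vary with $I$. Separate feature sets for the two models can be concatenated. Joint misspecification is measured by
\[
\Delta=\sup_I\ \dist(w,\cF_I)\,\dist(\eta_I,\cF_I),
\]
where $\dist$ is distance in $L^2(P)$ and $0\cdot\infty=0$. Either (W) or (O) implies $\Delta=0$. Also $\dist(\eta_I,\cF_I)\le1$ always.

\section{Policy Selection with Exact Doubly Robust FDR Control}

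\subsection{A Conservative Estimate of the Score Distribution}

Fix $I$ and let $b=1+\sqrt{2\log n}$. For $N$ points with feature matrix $\Phi\in\RR^{N\times d}$ and labels $\ell\in\{0,1\}^N$, the \emph{capped fit} is
\begin{equation}\label{eq:fit}
f(\ell)=\arg\min\bigl\{\|f\|^2:\ f\in\RR^N,\ \Phi^\top f=\Phi^\top\ell,\ \max_if_i\le b\bigr\}.
\end{equation}
This quadratic program is feasible, since $f=\ell$ qualifies, and its solution is unique. Without the cap it returns the least-squares fitted values.

A \emph{block of order $k$} consists of $3k$ logged tuples, which we relabel $Z_1,\dots,Z_{3k}$. For each of the last $k$ tuples, keep only the covariates and draw a fresh treatment from $\pi$. This produces \emph{anchors} $U'_1,\dots,U'_k$, distributed as $U$ is under $Q$.

Let $F_s(u,y)$ be the capped fit at $u$ when the point $u$, with label $y\in\{0,1\}$, is appended to $U_1,\dots,U_s$ with labels $\ind\{V_i\in I\}$. The block statistic is
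\begin{equation}\label{eq:block}
\widehat G(I)=\frac2n+\frac1{k^2}\sum_{s=k}^{2k-1}\sum_{a=1}^kF_s(U'_a,1).
\end{equation}
Appending the anchor removes the bias under either model, and giving it the label $1$ errs on the safe side. The cap ensures $\widehat G(I)\le b+1$. Averaging over $s$ yields a variance bound that does not depend on $d$.

\subsection{Gated Policy Selection}

For a budget $t\in(0,1)$, put $B=\lceil(b+1)/t\rceil$ and $k=\lfloor n/(3B)\rfloor$. Form $B$ disjoint blocks of order $k$ from the calibration data, with statistics $\widehat G_1(I),\dots,\widehat G_B(I)$. The \emph{gate} is
\begin{equation}\label{eq:gate}
g(I,t)=\min\left\{1,\ \prod_{i=1}^B\left(1+\frac{t-\widehat G_i(I)}{Bt}\right)\right\}.
\end{equation}
Every factor is nonnegative. If $k=0$, set $g(I,t)=0$.

The procedure also takes a nondecreasing \emph{proposal curve} $G_0:\RR\to[0,1]$. This is any estimate of $G$ from independent training data, and it affects only power. The minimum selection size $m_0$ may be set to $1$.

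\begin{algorithm}[h]
\caption{Gated Policy Selection}\label{alg}
\begin{algorithmic}[1]
\Require Calibration data, test pairs $(U_{n+j},c_j)$, score $V$, features $\phi_I$, curve $G_0$, level $q\in(0,1)$, minimum size $m_0\in\{1,\dots,m\}$.
\State Compute $p_j=G_0(\widehat V_{n+j})$ for $j=1,\dots,m$.
\State Let $K$ be the largest $r\in\{m_0,\dots,m\}$ with $\#\{j:p_j\le qr/m\}\ge r$. If there is none, set $K=0$ and return $\cS=\cS_0=\emptyset$.
\State Set $t=qK/m$, $\cS_0=\{j:p_j\le t\}$ and $I(t)=\{v:G_0(v)\le t\}$.
\State With probability $g(I(t),t)$ set $\cS=\cS_0$. Otherwise set $\cS=\emptyset$.
\Ensure $\cS$.
\end{algorithmic}
\end{algorithm}

\subsection{Non-asymptotic FDR Guarantee When Either Model Is Correct}

\begin{theorem}\label{thm:fdr}
Suppose:
\begin{enumerate}[label=(\roman*),noitemsep]
\item the calibration tuples are i.i.d.\ from $P$, the test tuples are i.i.d.\ from $Q$, and \eqref{eq:shift} holds;
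\item $V(u,y)$ is nondecreasing in $y$;
\item for each $j$, the variables $Z_1,\dots,Z_n,Z_{n+j}$ and $(U_{n+l},c_l)$, $l\ne j$, are mutually independent.
\end{enumerate}
Then, for every choice of features and proposal curve, Algorithm~\ref{alg} satisfies
\[
\FDR\le q+\frac m{m_0}\Bigl(\Delta-\frac1n\Bigr)_+ .
\]
In particular, $\FDR\le q$ if either \emph{(W)} or \emph{(O)} holds.
\end{theorem}

\noindent\textit{Discussion.}
Conditions (i)--(iii) are those of Theorem~1 of \citet{cao}, but $w$ is no longer an input. Take $\phi=(1,w^\dagger)$ for a working weight $w^\dagger$. If $w^\dagger=w$, as in their Theorem~1, then (W) holds. If the score is independent of $U$, as in their Theorem~2, then each $\eta_I$ is constant and (O) holds. In the second case we obtain $\FDR\le q$ for all $n$ and $m$, with no restriction on $w^\dagger$. Every added feature enlarges both models.

When both models fail, taking $m_0$ proportional to $m$ makes the bound uniform in the batch size. If black-box estimates of $w$ and $\eta_I$ are among the features, then $\Delta$ is at most the largest product of their $L^2$ errors.

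The proof has three steps. First, $\EE\widehat G(I)\ge G(I)$ under either model. Second, independence of the blocks turns this into $G(I)\,\EE g(I,t)\le t$. Third, this inequality replaces super-uniformity in the usual leave-one-out analysis of BH.

\subsection{Power Guarantee When Either Model Is Correct}

Let $\cS^*$ be the output of BH at level $q$ on the oracle $p$-values $G(\widehat V_{n+j})$. For atomless scores, these are the limits as $n\to\infty$ of the conformal $p$-values with the true weights. For $\rho\in(0,1]$, define
\[
\Loss_\rho=\frac1m\,\EE\bigl[\,|\cS^*\setminus\cS|\ \ind\{|\cS^*|\ge\rho m\}\bigr].
\]

\begin{assumption}\label{ass}
We have $w\le\kappa$. For each $I$, some $h\in\cF_I$ satisfies $|w-h|\le1/n$ $P$-almost surely, or satisfies $|\eta_I-h|\le1/n$ $P$-almost surely.
\end{assumption}

The second part holds under either (W) or (O). Note that $\kappa\ge1$, and that Assumption~\ref{ass} implies $\Delta\le\kappa/n$.

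We use the following \emph{median proposal}, built from $2n$ further logged tuples. The scores of the first $n$ form a grid. From the others, form $J=\lceil16\log n\rceil$ blocks of order $k'=\lfloor n/(3J)\rfloor$. Let $\operatorname{med}(x)$ be the median of their statistics \eqref{eq:block} at $I=(-\infty,x]$, and put
\[
\varepsilon=\frac{4\kappa}{\sqrt{k'}}+\frac{24\kappa d\log n}{k'}.
\]
Let $G_0(v)$ be the maximum of $\operatorname{med}(x)-4\varepsilon$ over grid points $x\le v$, clipped to $[0,1]$. Set $G_0(v)=0$ if there is no such point or if $k'=0$.

\begin{theorem}\label{thm:power}
Suppose Assumption~\ref{ass} and the conditions of Theorem~\ref{thm:fdr} hold, and that the collection $(U_{n+j},c_j)_{j\le m}$ is independent of the logged data. With the median proposal, for every $\rho\in(0,1]$ such that $m_0\le\lceil\rho m\rceil$,
\[
\Loss_\rho\le\frac{C\kappa}q\left(\sqrt{\frac{\log n}n}+\frac{d\log^2n}{q\rho\,n}\right),
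\]
where $C$ is a universal constant.
\end{theorem}

\noindent\textit{Discussion.}
The bound is uniform in $m$, and the analyst need not know which model is correct. The features may be collinear, unbounded or heavy-tailed. For fixed $q,\rho,\kappa$, the loss is $O(\sqrt{\log n/n})$ as long as $d\le\sqrt n/\log^{3/2}n$. With $m_0=1$ we have $\EE|\cS^*\setminus\cS|/m\le\rho+\Loss_\rho$ for every $\rho$, so the total loss vanishes whenever $d=o(n/\log^2n)$. The constant $\kappa$ enters only the proposal. A wrong value can cost power but cannot affect Theorem~\ref{thm:fdr}.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $q\in(0,1/2)$. There is $c_q>0$ such that the following holds for all $n,m\ge1$ and $d\ge5$. There exist a target policy, a monotone score, $d$ features, and a family of laws, each satisfying \emph{(W)}, \emph{(O)} and $w\le4$, with this property. With thresholds $c_j=0$, every possibly randomized procedure that uses $n$ logged tuples and has $\FDR\le q$ throughout the family satisfies
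\[
\sup\ \Loss_{1/2}\ \ge\ c_q\left(\frac1{\sqrt n}+\min\Bigl\{1,\frac d{n+m}\Bigr\}\right),
\]
where the supremum is over the family.
\end{theorem}

\noindent\textit{Discussion.}
Theorem~\ref{thm:power} uses $3n$ logged tuples in total, which changes only constants. Its rate is therefore optimal up to logarithms when $m=O(n)$, even among procedures that are told that both models are correct. The second term comes from a subpopulation seen fewer than $d$ times. Within it, a linear function of the features can confound the treatment without being detectable.

\section{Examples}

\subsection{Weighted Selection Is Not Doubly Robust in Finite Samples}\label{sec:fail}

Let the behavior policy choose $T=0$ with probability $1/n$ and $T=1$ otherwise, and let the target policy always choose $T=1$. Let $Y$ be uniform on $(0,1)$ and independent of $T$. Take $V=y$ and $c_j=1/2$, so the outcome model is exactly right. Run Algorithm~1 of \citet{cao} with $w^\dagger(1)=1$ and $w^\dagger(0)=n/q$.

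With probability at least $1/(2e)$, exactly one calibration unit has $T=0$ and its outcome exceeds $1/2$. All weighted and auxiliary $p$-values are then at most $n/(n+n/q)<q$, so the whole batch is selected and nothing is pruned. Hence $\FDR\ge1/(4e)>0.09$ for every $n\ge2$ and $m$, however small $q$ is. This is consistent with their Theorem~2, which keeps the weight ratio bounded as $n$ grows. Algorithm~\ref{alg} with $\phi=(1,w^\dagger)$ has $\FDR\le q$ here.

\subsection{Clipped Scores}

Let the threshold be a constant $c$, and let $V(u,y)=s(u)+2\cdot\ind\{y>c\}$ with $s(u)\in[0,1]$. This is the clipped score of \citet{jcs}. It is generally not independent of $U$, so Theorem~2 of \citet{cao} does not apply. If $P(Y\le c\mid U=u)=\beta^\top\psi(u)$ for an unknown $\beta$, then (O) holds with the features $\ind\{s(u)+2\in I\}$ and $\psi(u)\bigl(\ind\{s(u)\in I\}-\ind\{s(u)+2\in I\}\bigr)$.

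\subsection{Logistic Behavior Policies and Gaussian Outcomes}

Let $T\in\{0,1\}$, $X\in\RR^p$ and $V=y-\hat\beta_t^\top x$. Fix $R>0$ and consider two models with unknown $\theta$, $\beta_0$, $\beta_1$ and $\sigma>0$:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\pi_0(1\mid x)=(1+e^{-\theta^\top x})^{-1}$, where $|\theta^\top X|\le R$;
\item $Y\mid U\sim\mathcal N(\beta_T^\top X,\sigma^2)$, where $|(\beta_T-\hat\beta_T)^\top X|\le R\sigma$ and $\|w\|_{L^2(P)}\le n$.
\end{enumerate}
In each arm, use as features the monomials in $x$ of degree less than $D$, and their products with $\pi(t\mid x)$.

Under (a), $w=\pi(t\mid x)(1+e^{\pm\theta^\top x})$, and Taylor's theorem approximates $w$ uniformly within $e^RR^D/D!$. Under (b), the $D$-th derivative of the normal distribution function is bounded by $\sqrt{2^DD!}$, by Fourier inversion. So each $\eta_I$ is approximated uniformly within $(\sqrt2R)^D/\sqrt{D!}$. For $D=C_R\log n$, both errors are at most $n^{-2}$, and either model gives $\Delta\le1/n$.

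Thus $\FDR\le q$ holds exactly if either (a) or (b) is correct. For fixed $p$ and $R$ we have $d=O(\log^pn)$, so with bounded weights Theorem~\ref{thm:power} gives a loss of order $\sqrt{\log n/n}$.

\section{Discussion}

Exact FDR control in policy selection requires only that one of two models be correct, and its cost in power is of order $n^{-1/2}+d/n$ up to logarithms. The equality of the covariate distributions was used only to generate anchors. Given an independent unlabeled sample from the target population, Theorems~\ref{thm:fdr} and~\ref{thm:power} also hold under an unknown covariate shift, with $w$ the full density ratio.

Some limitations remain. The procedure is randomized, and it returns either the whole proposal or nothing. We have not optimized the constants or run simulations, and we do not claim that it is more powerful than weighted conformalized selection when the weights are known. The logarithmic factors, the dependence on $\rho$, and the optimal rate for $m\gg n$ are left open.

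\appendix
\section{Proofs}

\subsection{Notation and Preliminary Results}

Fix $I$. For a sample of size $N$ with feature matrix $\Phi$, let $H$ be the orthogonal projection onto the column space of $\Phi$. Let $M$ be the complementary projection, onto $\ker\Phi^\top$. We write $w,\eta,\ell$ for the vectors with entries $w(U_i)$, $\eta_I(U_i)$ and $\ind\{V_i\in I\}$. Put
\[
\xi=\ell-\eta,\qquad f=f(\ell),\qquad r=\ell-f.
\]
The $e_i$ are coordinate vectors, and $C$ is a universal constant that may change between lines.

If a bounded vector $a(Z_1,\dots,Z_N)$ is equivariant under permutations of the sample, then \eqref{eq:shift} and exchangeability give
\begin{equation}\label{eq:com}
\EE_{P^{N-1}\times Q}[a_N]=\frac1N\,\EE_{P^N}[w^\top a].
\end{equation}

For the analysis, give each anchor an unobserved outcome, so that the completed anchors are i.i.d.\ from $Q$ with scores $V'_a$. The oracle block statistic is
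\[
\widetilde G=\frac1{k^2}\sum_{s=k}^{2k-1}\sum_{a=1}^kF_s\bigl(U'_a,\ind\{V'_a\in I\}\bigr).
\]
Every block satisfies $3k\le n$, so every sample size below satisfies $N\le2k+1\le n$.

We use Lemma~1 of \citet{cohen}, which states the following. \emph{For every real matrix $A$ with $d$ columns and every $\alpha>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $d/\alpha$ of whose diagonal entries differ from $1$, such that all diagonal entries of the orthogonal projection onto the column space of $WA$ are at most $\alpha$.}

\subsection{Lemmas}

The first two lemmas are deterministic. Let $\Psi=\|\ell\|^2-\|f\|^2$. Let $r^{(l)}$ and $\Psi^{(l)}$ be the residual vector and the value of $\Psi$ after deleting point $l$, with the convention $r^{(l)}_l=0$.

\begin{lemma}[Geometry of the capped fit]\label{lem:geo}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\|f\|^2\le N$, $\ \|r\|^2\le\Psi\le N$, and $\|r^{(l)}-r\|^2\le\Psi-\Psi^{(l)}$.
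\item The vector $\delta=r-M\xi$ lies in $\ker\Phi^\top$ and has $\|\delta\|\le2\sqrt N$. If $\max_i(H\xi)_i\le b-1$, then $\|\delta\|\le\|M\eta\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (i).} The fit $f$ is the projection of $0$ onto the convex feasible set $\mathcal A$ of \eqref{eq:fit}. Hence $\|f'-f\|^2\le\|f'\|^2-\|f\|^2$ for all $f'\in\mathcal A$. Apply this to $f'=\ell$, and then to $f'=\ell-r^{(l)}$, which lies in $\mathcal A$ and has squared norm $\|\ell\|^2-\Psi^{(l)}$.

\textbf{Part (ii).} Both $r$ and $M\xi$ lie in $\ker\Phi^\top$ and have norm at most $\sqrt N$. Every $f'\in\mathcal A$ has $Hf'=H\ell$, so $\|f'\|^2=\|H\ell\|^2+\|f'-H\ell\|^2$. Thus $f$ is also the projection of $H\ell$ onto $\mathcal A$. Under the stated condition, $f'=\ell-M\xi=\eta+H\xi$ lies in $\mathcal A$. Projections are nonexpansive, so
\[
\|\delta\|=\|f'-f\|\le\|f'-H\ell\|=\|M\eta\|.\qedhere
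\]
\end{proof}

Let $\Omega$ be the event $\max_i(H\xi)_i\le b-1$. Given the $U_i$, the $\xi_i$ are independent and centered, and each has range at most one. Each row of $H$ has norm at most one. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:omega}
\PP(\Omega^c\mid U_1,\dots,U_N)\le Ne^{-2(b-1)^2}\le n^{-3}.
\end{equation}

\begin{lemma}[Cost of an unknown label]\label{lem:label}
Let $\sigma_i$ be the change in $f_i$ when $\ell_i$ is replaced by $1$. Then $0\le\sigma_i\le1$, and $\sum_i\sigma_i\le24d\log N$ for $N\ge2$.
\end{lemma}

\begin{proof}
If $\ell_i=1$, then $\sigma_i=0$. Suppose $\ell_i=0$, and let $f'=f(\ell+e_i)$. The Karush--Kuhn--Tucker conditions give $f=\min(b,y)$ and $f'=\min(b,y')$ coordinatewise, for some $y,y'$ in the column space of $\Phi$. Put $z=y'-y$. Since $\Phi^\top(f'-f)=\Phi^\top e_i$,
\begin{equation}\label{eq:z}
\sum_lz_l(f'_l-f_l)=z_i .
\end{equation}
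All summands are nonnegative. Hence $z_i\ge0$, $0\le\sigma_i\le z_i$ and $z_i\sigma_i\le z_i$. It follows that $\sigma_i\le\min\{1,b-f_i\}$.

For $\tau\in(0,1]$, let $A_\tau=\{l:b-f_l\ge\tau\}$. For $l\in A_\tau$ we have $y_l=f_l$, so
\[
z_l(f'_l-f_l)\ge\min\{z_l^2,\tau|z_l|\}.
\]
Apply the reweighting lemma with $\alpha=\tau/2$ to the rows of $\Phi$ in $A_\tau$. Call the resulting matrix $W$ and the projection $H^\tau$. Neither depends on $i$. If $i\in A_\tau$ and $W_{ii}=1$, let $v=WH^\tau e_i$, extended by zeros outside $A_\tau$. Then
\[
\Phi^\top v=\Phi^\top e_i,\qquad |v_l|\le\sqrt{H^\tau_{ll}H^\tau_{ii}}\le\tau/2,\qquad \|v\|^2\le H^\tau_{ii}.
\]
Considering $|z_l|\le\tau$ and $|z_l|>\tau$ separately shows that $z_lv_l\le\frac12\min\{z_l^2,\tau|z_l|\}+\frac12v_l^2$. Summing over $A_\tau$ and using \eqref{eq:z} gives $z_i=z^\top v\le\frac12z_i+\frac12H^\tau_{ii}$. Therefore $\sigma_i\le z_i\le H^\tau_{ii}$.

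Now group the indices by $b-f_i$. The class of $\tau=1$ is $A_1$. For $\tau=2^{-j}$ with $1\le j\le\lceil\log_2N\rceil$, the class is $\{i:\tau\le b-f_i<2\tau\}$. Within a class, the indices with $W_{ii}=1$ contribute at most $\operatorname{tr}H^\tau\le d$. There are at most $2d/\tau$ others, and each contributes at most $2\tau$. Indices in no class have $\sigma_i\le1/N$. The total is at most $5d(\lceil\log_2N\rceil+1)+1\le24d\log N$.
\end{proof}

The next lemma is the source of double robustness. It needs no bound on $w$.

\begin{lemma}[Bias]\label{lem:bias}
$\widehat G(I)\ge\widetilde G+2/n$ and $|\EE\widetilde G-G(I)|\le\Delta+1/n$.
\end{lemma}

\begin{proof}
The first claim is $\sigma_i\ge0$. For the second, fix $s$ and let $N=s+1$. By \eqref{eq:com},
\[
G(I)-\EE F_s\bigl(U'_1,\ind\{V'_1\in I\}\bigr)=\frac1N\,\EE_{P^N}\bigl[w^\top M\xi+w^\top\delta\bigr].
\]
The first term has conditional mean zero given the $U_i$. On $\Omega$, Lemma~\ref{lem:geo}(ii) gives $|w^\top\delta|\le\|Mw\|\,\|M\eta\|$. Since $M$ annihilates $\cF_I$, we have $\EE\|Mw\|^2\le N\dist(w,\cF_I)^2$, and likewise for $\eta$. By Cauchy--Schwarz, $\EE[\|Mw\|\,\|M\eta\|]\le N\Delta$. This also holds when one distance is zero and the other infinite, because one factor then vanishes almost surely.

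Off $\Omega$, use $|w^\top\delta|\le2\sqrt N\sum_iw_i$. By \eqref{eq:omega} and $\EE w_i=1$, this contributes at most $2\sqrt Nn^{-3}\le1/n$.
\end{proof}

\begin{lemma}[Dimension-free second moment]\label{lem:var}
Under Assumption~\ref{ass},
\[
\EE\bigl[\widehat G(I)-\widetilde G\bigr]\le\frac2n+\frac{24\kappa d\log n}k,
\qquad
\EE\bigl(\widetilde G-G(I)\bigr)^2\le\frac{9\kappa^2}k .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:com} and Lemma~\ref{lem:label}.

For the second, let $R_s$ be the conditional mean, given $Z_1,\dots,Z_s$, of the residual at an appended draw from $Q$. Put $\bar R=k^{-1}\sum_{s=k}^{2k-1}R_s$. Given $Z_1,\dots,Z_{2k}$, the statistic $\widetilde G$ is an average of $k$ i.i.d.\ terms with mean $G(I)-\bar R$. By \eqref{eq:com} and $\|f\|^2\le N$, each term has unconditional second moment at most $\kappa$. Hence
\[
\EE\bigl(\widetilde G-G(I)\bigr)^2\le\frac\kappa k+\frac1k\sum_s\EE R_s^2 .
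\]
It suffices to bound the last term by $8\kappa^2/k$.

\medskip\noindent\emph{Step 1: two appended points.}
Write $R_s^2$ as an expectation over two independent draws from $Q$, change measure in both, and symmetrize. For an i.i.d.\ sample from $P$ of size $N=s+2$, this gives
\[
\EE R_s^2=\frac{\EE\,\Theta_N}{N(N-1)},\qquad \Theta_N=\sum_{i,l}w_iw_l\,r_i^{(l)}r_l^{(i)} .
\]
The terms with $i=l$ are zero. Put $D^{(l)}=r^{(l)}-r\in\ker\Phi^\top$ and $\Lambda_N=\sum_l\|D^{(l)}\|^2$. Expanding, and using $|D^{(l)}_iD^{(i)}_l|\le\frac12(D_i^{(l)})^2+\frac12(D_l^{(i)})^2$, we get
\begin{equation}\label{eq:theta}
\Theta_N\le(w^\top r)^2+2\sum_lw_lr_l\,w^\top D^{(l)}+\kappa^2\Lambda_N .
\end{equation}

\noindent\emph{Step 2: telescoping.}
Let $\psi_N$ be the mean of $\Psi$ at sample size $N$. By Lemma~\ref{lem:geo}(i), $0\le\EE\Lambda_N\le N(\psi_N-\psi_{N-1})$ and $0\le\psi_N\le N$. Therefore
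\begin{equation}\label{eq:tele}
\frac1k\sum_{N=k+2}^{2k+1}\frac{\EE\Lambda_N}{N(N-1)}\le\frac{\psi_{2k+1}}{k(k+1)}\le\frac2k .
\end{equation}

\noindent\emph{Step 3: the case $|w-h|\le1/n$.}
Here $|w^\top x|\le\sqrt N\|x\|/n$ for every $x\in\ker\Phi^\top$. Since $\|r\|\le\sqrt N$ and $N\le n$, \eqref{eq:theta} gives
\[
\Theta_N\le1+2\kappa\sqrt{\Lambda_N}+\kappa^2\Lambda_N\le2+2\kappa^2\Lambda_N.
\]
By \eqref{eq:tele}, $k^{-1}\sum_s\EE R_s^2\le5\kappa^2/k$.

\medskip\noindent\emph{Step 4: the case $|\eta_I-h|\le1/n$.}
Split $R_s=R'_s+R''_s$ according to $r=M\xi+\delta$. Lemma~\ref{lem:geo}(ii) and \eqref{eq:omega} hold conditionally on the $U_i$, so they apply when the last point is drawn from $Q$. They give $\EE(R''_s)^2\le1/n+4/n^2\le1/k$.

For $R'_s$, repeat Steps 1 and 2 with $r$ replaced by the least-squares residual $M\xi$. The deleted residual is now the projection of $\xi$ onto $\ker\Phi^\top\cap e_l^\perp$. This subspace is the orthogonal complement of $Me_l$ within $\ker\Phi^\top$. Hence
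\[
D^{(l)}=-\frac{r_l}{M_{ll}}Me_l,\qquad \|D^{(l)}\|^2=\|r\|^2-\|r^{(l)}\|^2,
\]
with $D^{(l)}=0$ if $M_{ll}=0$. So \eqref{eq:tele} holds with $\Psi=\|M\xi\|^2\le N$. Given the $U_i$, the mean of $(w^\top r)^2$ is at most $\|w\|^2/4$, and the mean of $r_l^2$ is at most $M_{ll}/4$. The first two terms of \eqref{eq:theta} therefore have conditional mean at most
\[
\tfrac14\|w\|^2+\tfrac12\sum_lw_l|(Mw)_l|\le\tfrac34\|w\|^2\le N\kappa^2.
\]
Thus $k^{-1}\sum_s\EE(R'_s)^2\le3\kappa^2/k$, and $k^{-1}\sum_s\EE R_s^2\le6\kappa^2/k+2/k\le8\kappa^2/k$.
\end{proof}

\begin{lemma}[The gate]\label{lem:gate}
For every $I$ and $t\in(0,1)$:
\begin{enumerate}[label=(\roman*)]
\item $G(I)\,\EE g(I,t)\le t+(\Delta-1/n)_+$.
\item Under Assumption~\ref{ass},
\[
t\,\EE[1-g(I,t)]\le3(G(I)-t)_++C\kappa\left(\frac1{\sqrt n}+\frac{d\log^{3/2}n}{nt}\right).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=g(I,t)$ and $G=G(I)$, and note that $B\le C\sqrt{\log n}/t$. If $k=0$, then (i) is trivial, and (ii) holds because $nt\le C\sqrt{\log n}$. Assume $k\ge1$, so that $kB\ge n/6$.

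\textbf{Part (i).} Let $\mu=\EE\widehat G_1(I)$. The factors in \eqref{eq:gate} are independent and nonnegative, so
\[
\EE g\le\Bigl(1+\frac{1-\mu/t}B\Bigr)^B\le e^{1-\mu/t}.
\]
If $\mu>0$, then $xe^{1-x}\le1$ gives $\mu\,\EE g\le t$. This also holds trivially if $\mu\le0$. Lemma~\ref{lem:bias} gives $G\le\mu+\Delta-1/n$, and (i) follows because $0\le g\le1$.

\textbf{Part (ii).} Define
\[
a_i=\frac{G-\widetilde G_i}{Bt},\qquad a'_i=\frac{(G-t)_++\widehat G_i(I)-\widetilde G_i}{Bt}\ge0,\qquad y_i=a_i-a'_i.
\]
The $i$-th factor in \eqref{eq:gate} is at least $1+y_i$. If $\|y\|<1/2$, then $\log(1+y_i)\ge y_i-y_i^2$, so the product is at least $1+\sum_iy_i-\|y\|^2$. If $\|y\|\ge1/2$, then $1-g\le2\|y\|$. In both cases,
\[
1-g\le\Bigl|\sum_iy_i\Bigr|+2\|y\|\le\Bigl|\sum_ia_i\Bigr|+2\|a\|+3\sum_ia'_i .
\]
Lemmas~\ref{lem:bias} and~\ref{lem:var}, independence of the blocks, and $\Delta\le\kappa/n$ give
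\[
t\,\EE\Bigl|\sum_ia_i\Bigr|\le\frac{3\kappa}{\sqrt{kB}}+\frac{2\kappa}n,\qquad
t\,\EE\|a\|\le\frac{3\kappa}{\sqrt{kB}},
\]
\[
t\,\EE\sum_ia'_i\le(G-t)_++\frac2n+\frac{24\kappa d\log n}k .
\]
Substituting $kB\ge n/6$ and $1/k\le C\sqrt{\log n}/(nt)$ proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fdr}}

Draw a target treatment for every calibration unit in advance, so that all the gates $g(I(t),t)$ are defined simultaneously. Maximality of $K$ gives $|\cS_0|=K$. Let $K_j$ be the value of $K$ when $p_j$ is replaced by $0$, and let $t_j=qK_j/m$. These depend only on $(U_{n+l},c_l)_{l\ne j}$.

Suppose $j\in\cS_0$. Replacing $p_j$ by $0$ leaves $\#\{l:p_l\le qr/m\}$ unchanged for all $r\ge K$, so $K_j=K\ge m_0$. If also $Y_{n+j}\le c_j$, then $V_{n+j}\le\widehat V_{n+j}\in I(t_j)$, and hence $V_{n+j}\in I(t_j)$. Therefore
\[
\FDR\le\sum_{j=1}^m\EE\left[\frac{\ind\{V_{n+j}\in I(t_j)\}\,g(I(t_j),t_j)}{K_j};\ K_j\ge m_0\right].
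\]
By condition (iii), $K_j$, $Z_{n+j}$ and the calibration data are independent. Conditioning on $K_j$ and applying Lemma~\ref{lem:gate}(i) gives
\[
\FDR\le\sum_{j=1}^m\EE\left[\frac{qK_j/m+(\Delta-1/n)_+}{K_j};\ K_j\ge m_0\right]\le q+\frac m{m_0}\Bigl(\Delta-\frac1n\Bigr)_+ .\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:power}}

If $k'=0$, then $n$ is bounded by a universal constant and the claim is trivial. Assume $k'\ge1$.

\medskip\noindent\emph{Step 1: accuracy of the proposal.}
Condition on the grid and fix a grid point $x$. By Lemma~\ref{lem:var}, each block statistic has mean absolute error at most $\varepsilon$. Its error therefore exceeds $4\varepsilon$ with probability at most $1/4$. Hoeffding's inequality gives
\[
\PP\bigl(|\operatorname{med}(x)-G(x)|>4\varepsilon\bigr)\le e^{-J/8}\le n^{-2}.
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-2n^{-2}$, every interval containing no grid point has $P$-probability at most $2\sqrt{\log n/n}$. Its $Q$-probability is at most $\kappa$ times as large. So, with probability at least $1-3/n$,
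\begin{equation}\label{eq:pilot}
G(v)-\gamma\le G_0(v)\le G(v)\quad\text{for all }v,
\end{equation}
where
\[
\gamma=8\varepsilon+2\kappa\sqrt{\frac{\log n}n}\le C\kappa\left(\sqrt{\frac{\log n}n}+\frac{d\log^2n}n\right).
\]

\noindent\emph{Step 2: retention.}
Condition on a proposal satisfying \eqref{eq:pilot}, and on test data with $|\cS^*|\ge\rho m$. Each $p_j$ is at most its oracle counterpart, and $|\cS^*|\ge m_0$. Hence $\cS_0\supseteq\cS^*$ and $t\ge q\rho$. Moreover $G(I(t))=\sup_{v\in I(t)}G(v)\le t+\gamma$. By Lemma~\ref{lem:gate}(ii), the conditional mean of $|\cS^*\setminus\cS|/m$ is at most
\[
\frac Km\,\EE[1-g]=\frac tq\,\EE[1-g]\le\frac{3\gamma}q+\frac{C\kappa}q\left(\frac1{\sqrt n}+\frac{d\log^{3/2}n}{q\rho n}\right).
\]
Failure of \eqref{eq:pilot} adds at most $3/n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We give one construction for each term, and use the one whose term is larger. In both, $Y\in\{0,1\}$, so a unit is null exactly when $Y=0$. Write $L$ for the supremum of $\Loss_{1/2}$ over the family. We use the fact that the FDR is at least the expected number of false discoveries divided by $m$.

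\medskip\noindent\emph{Step 1: the term $n^{-1/2}$.}
Let $\pi=\pi_0$, so that $w=1$. Let $X$ be uniform on $(0,1)$, $P(Y=0\mid U)=2\nu\ind\{X>1/2\}$ and $V=x+2y$. Both (W) and (O) hold with the three features
\[
1,\qquad \ind\{x+2\in I\},\qquad \ind\{x>1/2\}\bigl(\ind\{x\in I\}-\ind\{x+2\in I\}\bigr).
\]
The oracle $p$-values are $2\nu(X_{n+j}-1/2)_+$. The family consists of $\nu_i=q+ih$ for $i=0,1,2$, where $h=c/\sqrt n$ and $c=\min\{q,1/2-q\}/4$. Put
\[
\alpha_i=\frac1m\,\EE_{\nu_i}\#\{j\notin\cS:X_{n+j}>1/2\}.
\]
Under $\nu_0$ the oracle selects every unit, so $\alpha_0\le L$. Under $\nu_1$, validity gives $q\ge2\nu_1(1/2-\alpha_1)$, so $\alpha_1\ge h$.

Under $\nu_2$, put $\lambda=2h/q$ and $A(x)=m^{-1}\#\{j:X_{n+j}<1-x\}$. Let $x^*$ be the first $x\in[0,1/2]$ at which $A(x)\ge(1+\lambda)(1-2x)$. The inequality fails at $0$ and holds at $1/2$. Since $A$ is right-continuous with only downward jumps, equality holds at $x^*$. The $mA(x^*)$ units with $X_{n+j}<1-x^*$ thus have oracle $p$-values at most $qA(x^*)$. Hence $|\cS^*|/m\ge A(x^*)\ge1-2x^*$.

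The process $A(x)/(1-x)$ is a bounded martingale on $[0,1/2]$. Optional stopping gives
\[
(1+\lambda)\,\EE\left[1-\frac{x^*}{1-x^*}\right]=1,
\]
so $\EE x^*\le\lambda$. Considering $|\cS^*|\ge m/2$ and $|\cS^*|<m/2$ separately, we obtain
\[
\alpha_2\le L+2\,\EE_{\nu_2}\bigl[1-|\cS^*|/m\bigr]\le L+8h/q .
\]

Both $2\nu_1$ and $1-2\nu_1$ are at least $6c$. The densities $P_0,P_1,P_2$ of the observed data therefore satisfy $P_0P_2\ge(1-1/(9n))^nP_1^2\ge P_1^2/2$ pointwise. Cauchy--Schwarz gives
\[
h^2\le\alpha_1^2\le2\alpha_0\alpha_2\le2L(L+8h/q).
\]
Hence $L\ge c_q/\sqrt n$.

\medskip\noindent\emph{Step 2: the term $\min\{1,d/(n+m)\}$.}
We may assume that this term exceeds $n^{-1/2}$, so that $n+m\le d^2$. Put $D=\min\{d-4,n+m\}$ and $\epsilon=D/(C_q(n+m))$, where $C_q\ge2e$ is chosen below. Then $n+m\le25D^2$, and so $\epsilon\ge1/(25C_qD)$.

Let $T\in\{0,1\}$, let $\pi$ always choose $T=1$, and let $V=y$. The covariates are $X=(R,\Gamma,\zeta)$ with $R\sim\mathrm{Bernoulli}(\epsilon)$. If $R=0$, then $\Gamma=0$ and $\zeta=0$. If $R=1$, then $\Gamma$ is standard normal in $\RR^D$ and $\zeta=A+\theta^\top\Gamma$. Here $A$ is an independent fair bit and $\theta\in\RR^D$ is a parameter. Set $Y=1$ whenever $T=0$. For each $\theta$, the family contains two laws:
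\begin{center}
\begin{tabular}{llcc}
\hline
Law & Units & $\pi_0(1\mid X)$ & $P(Y=0\mid X,T=1)$\\
\hline
$P_{0,\theta}$ & all & $1/2$ & $q$\\
$P_{1,\theta}$ & $R=0$ & $1/2$ & $q$\\
 & $R=1$, $A=0$ & $3/4$ & $2q/3$\\
 & $R=1$, $A=1$ & $1/4$ & $2q$\\
\hline
\end{tabular}
\end{center}
Since $RA=\zeta-\theta^\top\Gamma$, both (W) and (O) hold with the $D+4\le d$ features $(1,T,TR,T\Gamma,T\zeta)$. Also $w\le4$.

Under $P_{0,\theta}$ all oracle $p$-values equal $q$. The oracle selects every unit, so $\EE_{0,\theta}[1-|\cS|/m]\le L$. Under $P_{1,\theta}$ we have $Q(Y=0)=q+q\epsilon/3$, so validity forces $\EE_{1,\theta}[1-|\cS|/m]\ge q\epsilon/3$.

Now draw the coordinates of $\theta$ independently from $\mathcal N(0,\tau^2)$, and compare the two resulting mixtures. The observed data other than the $\zeta$'s have the same law under both. Indeed, given $(R,\Gamma)$, both laws have $P(T=1)=1/2$ and $P(T=1,Y=0)=q/2$.

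Suppose at most $D$ of the $n+m$ units have $R=1$. Their $\Gamma$'s almost surely have a nonsingular Gram matrix $\Sigma$. Given the other data and the bits $A$, their $\zeta$'s are Gaussian with covariance $\tau^2\Sigma$ and mean the vector of bits. As $\tau\to\infty$, the total variation distance from this law to $\mathcal N(0,\tau^2\Sigma)$ tends to zero. By dominated convergence, the limiting distance between the two mixtures is at most
\[
\PP\bigl(\mathrm{Binomial}(n+m,\epsilon)>D\bigr)\le\Bigl(\frac e{C_q}\Bigr)^{D+1}\le\frac q{150\,C_qD}\le\frac{q\epsilon}6 .
\]
The middle inequality holds for all $D\ge1$ once $C_q$ is large enough. Hence $L\ge q\epsilon/3-q\epsilon/6=q\epsilon/6$. Since $D\ge\min\{d,n+m\}/5$, the proof is complete. \qed

\end{document}
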